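# Occam's Razor Recovers Causal Effects in Large Random Linear Models with Dense Confounding, up to the Parameter-Counting Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

With hidden confounders, causal effects estimated from observational data can be arbitrarily wrong in the worst case. We give an average-case analysis for linear Gaussian systems of $p$ variables with unknown causal order, in which every pair may have both a direct effect and a hidden confounder. The coefficients are independent, centred and of order $p^{-1/2}$. A direct effect is strong with fixed probability $a>0$, a confounding covariance is strong with fixed probability $b>0$, and all other coefficients are smaller by a factor $\delta$. Suppose that $a+b<1$ and that $\delta\to0$ and $n/p\to\infty$ as $p\to\infty$, however slowly. We prove that the least dense bounded model that fits the covariance of $n$ samples estimates the direct effects, total effects and confounding with vanishing relative Frobenius error. No coefficient needs to be zero, and no conditional independence needs to hold. Conversely, no estimator is consistent if $a+b>1$, if $\delta$ stays away from zero, or if $n=O(p)$. The estimator is an exhaustive search.

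## Introduction

If any two variables may be confounded, their covariance matrix does not determine the causal effects. For every order and every choice of direct effects, some confounding reproduces it. The usual remedy is to look for conditional independences and assume faithfulness [1]. The resulting methods are not uniformly consistent [2], and nearly unfaithful distributions are common [3].

Cornia and Mooij [4] showed that, already with three variables, one overlooked weak dependence can make an estimated effect arbitrarily wrong. They asked whether an average-case analysis gives a more favourable answer, as it should if Occam's razor is useful for causal inference. Bucur, Claassen and Heskes [5] proposed a setting for this question: all edges are present, and a prior says that many are weak. They studied the posterior numerically in small examples.

Existing guarantees do not reach large systems of this kind. High-dimensional results with hidden variables assume a sparse ancestral graph and strong faithfulness [6], or few hidden variables [7]. Results on the sparsest graph [8] and recent finite-sample guarantees [9, 10] exclude hidden confounders. Identification criteria [11, 12] and stability bounds [13] take the graph as known. For unknown mixed graphs there are partial descriptions of model equivalence [14, 15]. We know of no consistency theorem for an unknown Gaussian model in which a constant fraction of the pairs have both a direct effect and their own confounder.

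Here we prove such a theorem for random systems with independent coefficients (Definition 1.2), and we locate its limit. A covariance matrix supplies one number per pair of variables, so one cannot expect to recover more than one strong edge per pair. We show that every smaller positive density of the two edge types can be handled by a form of Occam's razor. The order and the graph are unknown, weak edges may be present everywhere, and the sample size only has to grow faster than $p$. The error is measured in the Frobenius norm, so the guarantee is an average over coefficients.

The proof combines two known ideas. One is to compare the number of sparse candidates with a small-ball probability, as in compressed sensing [16, 17]. The other is that sparse combinations of a set of vectors determine those vectors, as in dictionary learning [18]. The difficulty here is that there is no independent measurement matrix. That role is played by the unknown coefficients themselves, arranged in an unknown order.

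Section 1 defines the random system and the estimator. Section 2 proves that every bounded model that fits and is about as sparse as the truth is close to the truth. Section 3 shows that the conditions are necessary, and Section 4 concludes.

## 1 Problem setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Pi_{\mathcal F}$ for the orthogonal projection onto $\mathcal F$, and $[t]=\{1,\dots,t\}$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$.

### 1.1 Linear models with hidden confounders

**Definition 1.1.** (Model) A *model* $\theta$ consists of an order of $p$ variables and the equations
$$X=\Lambda X+E,\qquad E\sim\mathcal N(0,\Omega).$$
The direct effect $\lambda_{uv}=\Lambda_{vu}$ vanishes unless $u$ precedes $v$. The off-diagonal entries $\omega_{uv}$ of $\Omega$ represent hidden confounders. The total effects and the observed covariance are
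$$T=(I-\Lambda)^{-1},\qquad \Sigma=T\Omega T^\top,$$
with columns $\tau^u$ and $\sigma^u$. The graph has an edge $u\to v$ if $\lambda_{uv}\ne0$ and an edge $u\leftrightarrow v$ if $\omega_{uv}\neq0$. A pair may carry both.

The model is *$R$-bounded* if $\|\Lambda\|,\|T\|,\|\Omega\|\le R$. A *prefix* is an initial segment of the order. If the prefix of length $t$ spans $e_t$ edges, the *density* is
$$\operatorname{dens}(\theta)=\max_{t\ge\sqrt p}\; e_t\Big/\binom t2\;\in[0,2].$$

On $R$-bounded models, $T$ and $\Sigma$ are Lipschitz functions of $(\Lambda,\Omega)$ in the operator norm, because $T_1-T_2=T_1(\Lambda_1-\Lambda_2)T_2$. The restriction of an $R$-bounded model to a prefix $A$ is $R$-bounded and has covariance $\Sigma_{AA}$.

### 1.2 Strong and weak coefficients

The following distribution adapts the spike-and-slab prior of [5] to many variables and applies it to both types of edge.

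**Definition 1.2.** (Random system) Fix $a,b\in(0,1]$ and let $\delta=\delta_p\in[0,1]$. The order is uniformly random. If $u$ precedes $v$, then
$$\lambda_{uv}=p^{-1/2}\chi_{uv}\,\xi_{uv},\qquad \omega_{uv}=p^{-1/2}\tilde\chi_{uv}\,\tilde\xi_{uv}.$$
We assume:

- $\chi_{uv}=1$ with probability $a$ and $\tilde\chi_{uv}=1$ with probability $b$. Such coefficients are *strong*. Otherwise the factor is $\delta$ and the coefficient is *weak*.
- The $\xi_{uv}$ have a fixed centred law with a bounded density, supported in $[-\kappa,\kappa]$. The same holds for the $\tilde\xi_{uv}$.
- The noise variances $\omega_{vv}$ have a fixed bounded density on a bounded interval whose lower endpoint exceeds $2(\operatorname{Var}\tilde\xi)^{1/2}$.
- All these variables are independent.

The *strong part* $\theta^\circ$ is obtained by setting the weak coefficients to zero.

**Lemma 1.1.** *There is a constant $R_0>1$ such that w.h.p.:*

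1. *$\theta$ and $\theta^\circ$ are $R_0$-bounded, and $\Omega,\Omega^\circ\succeq I/R_0$;*
2. *$\|\Lambda-\Lambda^\circ\|+\|\Omega-\Omega^\circ\|\le R_0\delta$;*
3. *all off-diagonal entries of $T^\circ$ have modulus at most $p^{-1/4}$;*
4. *$\operatorname{dens}(\theta^\circ)=a+b+o(1)$.*

*Proof.* A $k\times k$ matrix with independent centred entries bounded by $L$ has norm $O(L\sqrt k)$, except with probability $e^{-k}$ [19, Theorem 4.4.5]. This bounds $\Lambda$ and gives the second claim.

Cut the order into a constant number $m$ of intervals, so that the block diagonal part $\Lambda_d$ of $\Lambda$ has norm at most $1/2$. With $T_d=(I-\Lambda_d)^{-1}$ we have $T=\sum_{j<m}(T_d(\Lambda-\Lambda_d))^jT_d$, which is bounded. The off-diagonal part of $\Omega$ has norm at most $2(\operatorname{Var}\tilde\xi)^{1/2}+o(1)$ [20]. The same arguments apply to $\theta^\circ$.

For the third claim, apply Hoeffding's inequality to $T^\circ_{vw}=\sum_u\lambda^\circ_{uv}T^\circ_{uw}$, conditionally on the rows that precede $v$. Hoeffding's inequality also gives the fourth. □

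When samples are drawn, we condition the system on $\Omega\succ0$. This does not affect statements that hold w.h.p. The Frobenius norms of $\Lambda$, of $T-I$ and of the off-diagonal part of $\Omega$ are of order $\sqrt p$. An error of $o(\sqrt p)$ is therefore a vanishing relative error.

**Remark 1.1.** (Few independences) For $\delta>0$ the graph is complete. Even for $\delta=0$ it separates almost no pairs. If $u\to w$, $w\to v$ and $w\leftrightarrow v$, then no set separates $u$ from $v$. Each $w$ between $u$ and $v$ has these edges independently with probability $a^2b$, so the expected number of separable pairs is $O(p)$.

### 1.3 Occam's razor

**Definition 1.3.** (Occam estimator) Let $\hat\Sigma$ be the sample covariance of $n$ independent observations. Given $R$ and a tolerance $\varepsilon$, the *Occam estimator* $\hat\theta$ is any model of least density among the $R$-bounded models whose covariance is within $\varepsilon$ of $\hat\Sigma$ in the operator norm.

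The search runs over all orders and all graphs. It does not use the values of $a$ and $b$.

## 2 Recovery of the causal effects by the least dense model

In this section $\rho=a+b<1$. Until Corollary 2.1, the symbols $\theta,\Lambda,\Omega,T,\Sigma$ refer to the strong part. We relabel the variables so that the true order is $1,\dots,p$, and we condition on the noise variances.

**Definition 2.1.** (Rival) Fix $R\ge R_0$ and a positive sequence $\varepsilon=\varepsilon_p\to0$. A *rival* is an $R$-bounded model $\theta'$, with any order, such that
$$\operatorname{dens}(\theta')\le\rho+\varepsilon,\qquad \|\Sigma'-\Sigma\|\le\varepsilon .$$
Its prefix of length $t$ is denoted by $A'_t$ and spans $e'_t$ edges.

Constants $c,C>0$ may change from line to line. They depend only on $a,b,R$ and the fixed laws, unless a subscript shows a further dependence. All $o(\cdot)$ terms are deterministic and uniform over rivals, and $p$ is assumed large.

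### 2.1 Small-ball estimates

**Lemma 2.1.** *Let $\xi$ have independent coordinates with densities bounded by $K$. If the matrix $F$ has at least $d\ge1$ singular values of size at least $\mu$, then for all $x$ and $r>0$,*
$$\mathbb P(\|F\xi-x\|\le r)\le\left(\frac{CKr}{\mu\sqrt d}\right)^d .$$

*Proof.* The projection of $\xi$ onto any $d$-dimensional subspace has density at most $(CK)^d$ [21, Theorem 1.1]. The event confines the projection onto the top $d$ right singular vectors to a ball of radius $r/\mu$. □

The next lemma says that the confounding matrix puts fixed subspaces in general position. Its proof uses the division into compressible and incompressible vectors from [22]. Let $\Omega_t$ be the leading $t\times t$ block of $\Omega$.

**Lemma 2.2.** *For every $\gamma>0$ there are $s_\gamma,c_\gamma>0$ with the following property. Let $\mathcal U,\mathcal F\subset\mathbb R^t$ be fixed subspaces with $\dim\mathcal F\ge\dim\mathcal U+\gamma p$, and let $L$ be the restriction of $\Pi_{\mathcal F}\Omega_t$ to $\mathcal U$.*

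*(i) The probability that $\|\Omega_t\|\le R_0$ and $L$ has a singular value below $s_\gamma$ is at most $e^{-c_\gamma p}$.*

*(ii) The probability that $\|\Omega_t\|\le R_0$ and $L$ has more than $\gamma p$ singular values below $s_\gamma$ is at most $8^{-p}$.*

*Proof.* Call a unit vector *compressible* if at most $\nu p$ of its coordinates exceed $\nu p^{-1/2}$ in modulus. The constant $\nu\le\gamma/8$ is chosen below. A compressible vector is within $\nu$ of a vector with at most $\nu p$ nonzero entries. Hence these vectors have a $4\nu$-net of size $\exp(C\nu\log(1/\nu)p)$.

*Compressible vectors.* For a fixed unit vector $y$ and the standard basis $(\mathbf e_u)$,
$$\sum_{u<w}\|\Pi_{\mathcal F}(y_w\mathbf e_u+y_u\mathbf e_w)\|^2\ge\dim\mathcal F-2 .$$
The entries $\omega_{uw}$ are independent with variance of order $1/p$, so $\mathbb E\|\Pi_{\mathcal F}\Omega_ty\|^2\ge c\gamma$. The norm is a convex $\sqrt2$-Lipschitz function of these entries, which are bounded by $\kappa p^{-1/2}$. By Talagrand's inequality [23], it deviates from its median by $x$ with probability at most $4e^{-cpx^2}$. It therefore exceeds $c_\gamma$, except with probability $e^{-c_\gamma p}$.

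For small $\nu$, the net extends this to all compressible vectors, with both constants halved. We also take $\nu$ so small that the net cannot cover the unit sphere of a subspace of dimension greater than $\gamma p$. Every such subspace then contains an incompressible vector.

*Incompressible vectors.* Fix an incompressible $y$ and a set $Y$ of $\lceil\nu p\rceil$ coordinates on which $|y_u|>\nu p^{-1/2}$. Call $w\notin Y$ *deficient* if fewer than $b|Y|/2$ bidirected edges join it to $Y$. These events are independent and each has probability at most $e^{-c_\nu p}$. So at most $\gamma p/4$ coordinates are deficient, except with probability $e^{-c_\gamma p^2}$.

Let $\mathcal F_0$ consist of the vectors of $\mathcal F$ that vanish on $Y$ and on the deficient coordinates. Then $\dim\mathcal F_0\ge\dim\mathcal U+\gamma p/2$. Condition on the graph and on all coefficients except those between $Y$ and its complement. The non-deficient coordinates of $\Omega_ty$ outside $Y$ are affine functions of disjoint sets of variables $\tilde\xi_{uw}$, each with gradient of norm at least $c_\nu p^{-1/2}$. Lemma 2.1 gives, for $s<1$,
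$$\mathbb P(\|\Pi_{\mathcal F}\Omega_ty\|\le2s)\le C_\gamma^p\,s^{\dim\mathcal U+\gamma p/2}+e^{-c_\gamma p^2}.$$

The incompressible unit vectors of $\mathcal U$ have an $(s/R_0)$-net of size $(3R_0/s)^{\dim\mathcal U}$. For a small constant $s$, all of them therefore satisfy $\|Ly\|\ge s$, except with probability $8^{-p}$. This proves (ii). Together with the compressible case it proves (i). □

We next count the degrees of freedom of a marginal covariance matrix. For $A\subset[p]$ put $j_v=|A\cap[v-1]|$ and
$$d(A)=\sum_{v\in A}\min(av+bj_v,\;j_v).$$

**Lemma 2.3.** *For every $\gamma>0$ there are events $G_1\supset\dots\supset G_p$, with $\mathbb P(G_p)\to1$, such that $G_t$ is determined by the graph and the coefficients within $[t]$, and*
$$\mathbb P\big(G_t,\ \|\Sigma_{AA}-M\|\le r\big)\le C_\gamma^{p^2}\,r^{\,d(A)-\gamma p^2}\tag{1}$$
*for all $A\subset[t]$, all fixed matrices $M$ and all $r\in(0,1)$.*

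*Proof.* Let $P_v$ and $S_v$ be the sets of $u<v$ with $u\to v$ and $u\leftrightarrow v$, respectively. For $B\subset[v-1]$,
$$\Sigma_{Bv}=\sum_{u\in P_v}\lambda_{uv}\sigma^u_B+\sum_{u\in S_v}\omega_{uv}\tau^u_B.\tag{2}$$
We claim that w.h.p., for all $v$ and $B$, the matrix $[\Sigma_{BP_v},T_{BS_v}]$ has at least
$$k(v,B)=\min\big(|P_v|+|S_v\cap B|,\;|B|\big)-4\gamma p$$
singular values of size at least $c_\gamma$.

The matrix $H=T_{B,S_v\cap B}$ contains a unit triangular square submatrix on all its columns. The product of its singular values is thus at least one, and each is at most $R_0$. So at most $\gamma p$ of them are below $R_0^{-1/\gamma}$.

Let $\mathcal N\subset\mathbb R^B$ be the orthogonal complement of the range of $H$. If $\dim\mathcal N<\gamma p$, the claim follows. Otherwise let $P$ consist of the first $\min(|P_v|,\lfloor\dim\mathcal N-\gamma p\rfloor)$ elements of $P_v$. Apply Lemma 2.2(ii) to
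$$\mathcal U=T_{P,[v-1]}^\top\mathbb R^P,\qquad \mathcal F=T_{B,[v-1]}^\top\mathcal N .$$
These subspaces depend only on $\Lambda$ and $S_v$, so they are independent of $\Omega_{v-1}$. Since $T$ and $T^{-1}$ are bounded, $\Pi_{\mathcal N}\Sigma_{BP}$ has at least $|P|-\gamma p$ singular values above $c_\gamma$.

Restrict $x$ and $y$ to the spans of the large singular directions of $\Pi_{\mathcal N}\Sigma_{BP}$ and $H$. Then $\|\Sigma_{BP}x+Hy\|$ bounds first $\|x\|$, by projection onto $\mathcal N$, and then $\|y\|$. A union bound over the at most $p2^p$ pairs $(v,B)$ proves the claim.

The graph has two further properties w.h.p. First, $|P_v|\ge av-\gamma p$ for all $v$. Second, for every $A$, all but $\gamma p$ vertices satisfy $|S_v\cap A|\ge bj_v-\gamma p$. For a given $A$, the second property fails with probability at most $2^pe^{-2\gamma^3p^2}$. Let $G_t$ require these two properties and the claim for all $v\le t$.

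Condition on the graph and reveal the coefficients one variable at a time. The matrix in the claim is known before the coefficients in (2) are revealed. For $v\in A$ and $B=A\cap[v-1]$, Lemma 2.1 bounds the conditional probability of $\|\Sigma_{Bv}-M_{Bv}\|\le r$ by $C_\gamma^pr^{k(v,B)}$. These exponents sum to at least $d(A)-C\gamma p^2$. Replacing $\gamma$ by $\gamma/C$ gives (1). □

### 2.2 The causal order

A set that omits many of its predecessors has more degrees of freedom than a prefix of the same size. This forces rivals to use nearly the true order.

**Proposition 2.1.** *W.h.p., every rival satisfies, for all $t$,*
$$e'_t=\rho t^2/2+o(p^2),\qquad |A'_t\setminus[t]|=o(p).$$

*Proof.* Let $|A|=t$ and $k=|A\setminus[t]|$. The $k$ elements of $A\setminus[t]$ have $v-j_v\ge k$ and distinct values of $j_v$. Hence
$$d(A)-\rho\binom t2=\sum_{v\in A}\min\big(a(v-j_v),(1-\rho)j_v\big)\ge\min(a,1-\rho)\binom k2.\tag{3}$$

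There are at most $C^{p^2}$ choices of a set $A$ with an order and a graph on it. If the graph has $e$ edges, its $R$-bounded models lie in a ball of a normed space of dimension $e+t$. They have an $\varepsilon$-net of size $(3R/\varepsilon)^{e+t}$, consisting of $R$-bounded models. If the prefix of a rival is among these models, some net point has covariance within $C\varepsilon$ of $\Sigma_{AA}$.

By (1), the probability that $G_p$ holds and this happens with $e\le d(A)-2\gamma p^2$ is at most $C_\gamma^{p^2}\varepsilon^{\gamma p^2-p}$. This tends to zero. Since $\gamma$ is arbitrary, w.h.p. $e'_t\ge d(A'_t)-o(p^2)$ for all rivals and all $t$. The density bound gives $e'_t\le(\rho+\varepsilon)\binom t2+p$. Now apply (3). □

### 2.3 The last variables as measurements of the others

Fix $\zeta\in(0,1/2)$ with $\kappa R\sqrt\zeta\le1/2$. From now on,
$$z=\lfloor\zeta p\rfloor,\qquad t=p-z,\qquad A=[t],\qquad Z=[p]\setminus A .$$
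Consider the $t\times2t$ matrix $D=[\Sigma_{AA},T_{AA}]$. For a set $J$ of its columns, let $V_J$ be their span.

For $v\in Z$, let $J_v$ contain the column $\sigma^u_A$ if $u\to v$ and the column $\tau^u_A$ if $u\leftrightarrow v$. Write $V_v=V_{J_v}$. The $J_v$ are independent of $D$, and they are independent copies of a set $J$ that contains each $\sigma$-column with probability $a$ and each $\tau$-column with probability $b$.

Put $q=(1+\rho)/2$, and define $J^+$ like $J$, with probabilities $a/q$ and $b/q$. Keeping each element of $J^+$ with probability $q$ produces $J$.

Call a set of columns *regular* if, after adding any $\sqrt p$ or fewer further columns, the corresponding submatrix of $D$ is injective with least singular value at least $s_0$.

**Lemma 2.4.** *There is $s_0>0$, independent of $\zeta$, such that w.h.p. all $J_v$ are regular and $\mathbb P(J^+\text{ is regular}\mid D)=1-o(1)$.*

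*Proof.* We have $(I-\Lambda_{AA})D=[\Omega_tT_{AA}^\top,I]$. Consider fixed $\sigma$-columns $P$ and $\tau$-columns $S$ with $|P|+|S|\le(1-\gamma_0)t$, where $\gamma_0=(1-\rho/q)/2$. Apply Lemma 2.2(i), with $\mathcal U$ spanned by the rows $P$ of $T_{AA}$ and $\mathcal F$ the coordinate subspace outside $S$. As in Lemma 2.3, the norm of a combination of the chosen columns bounds first the coefficients on $P$ and then those on $S$.

On the event of Lemma 1.1, the failure probability is at most $e^{-cp}$. This absorbs the $e^{o(p)}$ choices of added columns. Moreover $|J^+|+\sqrt p\le(1-\gamma_0)t$, except with exponentially small probability. Subsets of regular sets are regular, so a union bound and Markov's inequality finish the proof. □

For a rival, write $A'=A'_t$ and $Z'=[p]\setminus A'$, and let $\mathcal E$ be its set of edges between $A'$ and $Z'$. For $e\in\mathcal E$ with endpoints $u(e)\in A'$ and $v(e)\in Z'$, define
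$$x_e=\begin{cases}\sigma'^{\,u(e)}_A&\text{if $e$ is directed},\\ \tau'^{\,u(e)}_A&\text{if $e$ is bidirected}.\end{cases}$$

**Proposition 2.2.** *W.h.p., every rival satisfies*
$$|\mathcal E|\ge\rho zt-5z^2,\qquad \sum_{e\in\mathcal E:\,v(e)\in Z}\operatorname{dist}(x_e,V_{v(e)})^2\le Cz^2,$$
*where $C$ does not depend on $\zeta$.*

*Proof.* The structural equations give
$$\Sigma_{ZA}=T_{ZZ}\big(\Lambda_{ZA}\Sigma_{AA}+\Omega_{ZA}T_{AA}^\top\big).\tag{4}$$
The same identity holds for a rival on $Z'\times A'$.

Given the graph, the coefficients within $A$, and $\Lambda_{ZZ}$, equation (4) is a linear function of the true coefficients between $A$ and $Z$. Its range is
$$\mathcal V=\{T_{ZZ}Y:\ \text{row $v$ of $Y$ lies in $V_v$ for all $v\in Z$}\}\subset\mathbb R^{Z\times A}.$$
When the $J_v$ are regular and $\|\Lambda_{ZZ}\|\le R_0$, this function has least singular value at least $c$. Thus w.h.p. $\dim\mathcal V=\rho zt+o(p^2)$.

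*A list of subspaces.* Consider all orders and graphs that satisfy the conclusions of Proposition 2.1. For each of them, take an $\varepsilon$-net for the triples $(\Lambda'_{A'A'},\Omega'_{A'A'},\Lambda'_{Z'Z'})$ of $R$-bounded models. The coefficients on $\mathcal E$ are not discretized. The total number of net points is at most
$$C^{p^2}\varepsilon^{-\rho t^2/2-z^2/2-o(p^2)}.\tag{5}$$

Insert a net point into the rival's version of (4), and let the coefficients on $\mathcal E$ vary freely. Define $\mathcal W\subset\mathbb R^{Z\times A}$ as the space of matrices that agree with one of the results on $(Z\cap Z')\times(A\cap A')$. Only $o(p^2)$ entries lie outside this block, so Proposition 2.1 gives
$$\dim\mathcal W\le|\mathcal E|+o(p^2)\le\rho zt+z^2/2+o(p^2).\tag{6}$$
The net point of a rival has two properties:

- (a) it predicts the block of $\Sigma$ on $A\cap A'$ to within $C\varepsilon$ in the operator norm;
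- (b) $\Sigma_{ZA}$ is within $C\varepsilon\sqrt p$ of $\mathcal W$ in the Frobenius norm.

*The subspaces nearly contain $\mathcal V$.* We show that w.h.p. every net point with (a) and (b) satisfies
$$\|(I-\Pi_{\mathcal W})\Pi_{\mathcal V}\|_F^2\le4z^2.\tag{7}$$
Fix a net point and use Lemma 2.3 with $\gamma=\zeta^2/4$. By (3), the probability of $G_t$ together with (a) is at most
$$C_\zeta^{p^2}\varepsilon^{\rho t^2/2-z^2/4-o(p^2)}.$$

Now condition on the graph, the coefficients within $A$, and $\Lambda_{ZZ}$. This determines $G_t$, (a), regularity and $\mathcal V$. The singular values of $(I-\Pi_{\mathcal W})\Pi_{\mathcal V}$ are at most one, and those below $\sqrt\zeta$ contribute at most $\zeta zt\le2z^2$ to (7). If (7) fails, at least $2z^2$ of them are therefore at least $\sqrt\zeta$.

The coefficients between $A$ and $Z$ are still independent. By Lemma 2.1, the conditional probability of (b) is at most $(C_\zeta\varepsilon)^{2z^2}$. Multiplying the two probabilities by (5) gives at most $C_\zeta^{p^2}\varepsilon^{z^2}$, which tends to zero.

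*Reversing the inclusion.* We use the identity
$$\|(I-\Pi_{\mathcal V})\Pi_{\mathcal W}\|_F^2=\dim\mathcal W-\dim\mathcal V+\|(I-\Pi_{\mathcal W})\Pi_{\mathcal V}\|_F^2 .$$
By (6) and (7), its left side is at most $5z^2$. It is also nonnegative, which gives the lower bound on $|\mathcal E|$.

Put $M_e=\tau'^{\,v(e)}_Z\,x_e^\top$. Each $M_e$ is within $C\varepsilon$ of $\mathcal W$. The map $(\alpha_e)\mapsto\sum_e\alpha_eM_e$ has norm at most $C$, because $T'$ and $\Sigma'$ are bounded. Consequently
$$\sum_e\operatorname{dist}(M_e,\mathcal V)^2\le Cz^2+C\varepsilon^2p^2\le Cz^2 .$$

Finally, multiply by the bounded matrix $I-\Lambda_{ZZ}$. This maps $\mathcal V$ to the matrices whose rows lie in the respective $V_v$. For $v=v(e)\in Z$, row $v$ of $(I-\Lambda_{ZZ})M_e$ equals $(1-\sum_{w\in Z}\lambda_{wv}\tau'^{\,v}_w)\,x_e^\top$. The sum has modulus at most $\kappa\sqrt\zeta R\le1/2$, and the second inequality follows. □

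### 2.4 Vectors that lie in many of the subspaces

For $h>0$ and $x\in\mathbb R^A$, let $f(x)$ be the fraction of $v\in Z$ with $\operatorname{dist}(x,V_v)\le h$. A true column $\tau^u_A$ lies in a fraction $b+o(1)$ of the $V_v$. The next lemma shows that an incorrect column does strictly worse.

**Lemma 2.5.** *Let $\gamma\in(0,1/2)$, and let $h$ be sufficiently small in terms of $\gamma$. W.h.p., for every rival and every $u\in A\setminus A'_{\lfloor\gamma p\rfloor}$, the vector $x=\tau'^{\,u}_A$ satisfies*

*(i) $f(x)\le b+o(1)$;*

*(ii) $f(x)\le qb+o(1)$, unless $\|x-\tau^u_A\|\le Ch$.*

*The constant $C$ does not depend on $\gamma,h,\zeta$, and the restriction on $h$ does not depend on $\zeta$.*

*Proof. Frequencies are bounded by probabilities.* Let $g(x)=\mathbb P(\operatorname{dist}(x,V_J)\le2h\mid D)$. Choose an $h^{-2}$-Lipschitz function $\varphi$ with values in $[0,1]$, equal to one on $[0,h^2]$ and zero on $[4h^2,\infty)$. Put $Q_v=I-\Pi_{V_v}$. Symmetrization and the contraction principle [24] give, for independent random signs $\epsilon_v$,
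$$\mathbb E\sup_{\|x\|\le R}\frac1z\sum_{v\in Z}\Big(\varphi(x^\top Q_vx)-\mathbb E\varphi(x^\top Q_vx)\Big)\le\frac{CR^2}{h^2z}\,\mathbb E\Big\|\sum_v\epsilon_vQ_v\Big\|,$$
where expectations are conditional on $D$. Since $\|\sum_vQ_v^2\|\le z$, the last expectation is at most $\sqrt{2z\log(2t)}$ [25]. Hence w.h.p. $f(x)\le g(x)+o(1)$ for all $\|x\|\le R$. It remains to bound $g(x)$, and we may assume $g(x)\ge b/2$.

*An elementary bound.* Suppose a random set $K$ contains each coordinate independently with probability at least $1-q$. If $\|y\|_\infty\le r$, then $\|y_K\|^2$ has mean $\mu\ge(1-q)\|y\|^2$ and variance at most $r^2\mu$. Chebyshev's inequality gives
$$\mathbb P(\|y_K\|\le r)\le\frac{4r^2}{(1-q)\|y\|^2}.\tag{8}$$

*The vector $x$ has a short representation.* By Lemma 2.4 there is a regular value of $J^+$, given which $\operatorname{dist}(x,V_J)\le2h$ has probability at least $b/4$. Let $D\beta$, with $\beta$ supported on $J^+$, be the projection of $x$ onto $V_{J^+}$. Then $\|x-D\beta\|\le2h$ and $\|\beta\|\le R/s_0$.

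By regularity, $\operatorname{dist}(x,V_J)\le2h$ implies $\|\beta_{J^+\setminus J}\|\le r$, where $r=2h/s_0$. Applying (8) to the entries of $\beta$ of modulus at most $r$ shows that they have total norm at most $Ch$. Deleting them leaves a vector $\alpha$ with at most $C/h^2$ nonzero entries and $\|x-D\alpha\|\le Ch$.

For any regular $J$ we have $\operatorname{dist}(D\alpha,V_J)\ge s_0\|\alpha_{J^c}\|$. So there is a constant $C_1$ such that
$$g(x)\le\mathbb P\big(\|\alpha_{J^c}\|\le C_1h\big)+o(1).\tag{9}$$

*The representation uses $\tau$-columns.* Split $\alpha=(\alpha^\sigma,\alpha^\tau)$. The vector $x$ vanishes on
$$B=A'_{\lfloor\gamma p\rfloor}\cap[\lfloor\gamma p\rfloor],$$
because these variables precede $u$ in the rival's order. By Proposition 2.1 there are only $e^{o(p)}$ possible sets $B$. There are also $e^{o(p)}$ sets $U$ of size at most $\sqrt p$.

Apply Lemma 2.2(i) to the spans of the rows $U$ and $B$ of $T$. W.h.p., all the matrices $\Sigma_{BU}$ have least singular value at least $c_\gamma$. Thus $c_\gamma\|\alpha^\sigma\|\le Ch+C\|\alpha^\tau\|$. Since $x_u=1$, we also have $1\le Ch+C\|\alpha\|$. For small $h$ these imply $\|\alpha^\tau\|\ge c_\gamma$.

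*Conclusion.* If all entries of $\alpha^\tau$ had modulus at most $C_1h$, then (8) and (9) would give $g(x)<b/2$ for small $h$. So some column $\tau^w_A$ has a coefficient $\alpha_j$ with $|\alpha_j|>C_1h$. The event in (9) requires this column to belong to $J$, which has probability $b$. This proves (i).

Let $y$ be $\alpha$ with this coefficient removed. If $y\neq0$, the ratio $\|y_{J^c}\|^2/\|y\|^2$ lies in $[0,1]$ and has mean at least $1-\rho=2(1-q)$. It therefore exceeds $1-q$ with probability at least $1-q$. If $(1-q)\|y\|^2\ge C_1^2h^2$, independence and (9) give $g(x)\le qb+o(1)$.

Otherwise $\|x-\alpha_j\tau^w_A\|\le Ch$, and coordinate $u$ gives $|1-\alpha_jT_{uw}|\le Ch$. Since $|\alpha_j|\le C$, Lemma 1.1(3) forces $w=u$. Then $|\alpha_j-1|\le Ch$, which proves (ii). □

### 2.5 The estimation error

We can now prove our main result.

**Theorem 2.1.** *Let $\theta$ be the strong part of the random system in Definition 1.2, with $a+b<1$. Fix $R\ge R_0$ and any positive sequence $\varepsilon\to0$. W.h.p., every $R$-bounded model $\theta'$ with $\operatorname{dens}(\theta')\le a+b+\varepsilon$ and $\|\Sigma'-\Sigma\|\le\varepsilon$ satisfies*
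$$\|T'-T\|_F+\|\Lambda'-\Lambda\|_F+\|\Omega'-\Omega\|_F=o(\sqrt p).$$
*Moreover, the graphs of $\theta'$ and $\theta$ differ in $o(p^2)$ edges.*

*Proof.* Fix $\gamma$, then $h<\min(1,s_0/2)$ as in Lemma 2.5, and then $\zeta$. Call $e\in\mathcal E$ *good* if $u(e)\in A$, $v(e)\in Z$ and $\operatorname{dist}(x_e,V_{v(e)})\le h$. By Propositions 2.1 and 2.2, the number of good edges is at least
$$(a+b)zt-Cz^2/h^2.\tag{10}$$

For a good directed edge $u\to v$, the vector $x_e$ is within $\varepsilon$ of $\sigma^u_A$. A column of $D$ outside the regular set $J_v$ has distance at least $s_0$ from $V_v$. So $u\to v$ is a true edge, and there are at most $azt+o(p^2)$ good directed edges.

Let $m$ be the number of $u\in A\setminus A'_{\lfloor\gamma p\rfloor}$ with $\|\tau'^{\,u}_A-\tau^u_A\|>Ch$, where $C$ is the constant of Lemma 2.5. By that lemma, the number of good bidirected edges is at most
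$$z\big(\gamma p+bt-(1-q)bm\big)+o(p^2).$$
Comparison with (10) gives $m\le C(\gamma+\zeta/h^2)p+o(p)$.

Every row and column of $T'-T$ has norm at most $2R$. We use this bound for the rows and columns in $Z$ and for the at most $m+\gamma p$ exceptional columns. It follows that
$$\|T'-T\|_F^2\le C\big(h^2+\gamma+\zeta/h^2\big)p+o(p).$$
Choosing $\gamma$, $h$ and $\zeta$ small, in that order, shows that the left side is $o(p)$. The bounds for $\Lambda$ and $\Omega$ follow from
$$\Lambda'-\Lambda=(I-\Lambda)(T'-T)(I-\Lambda'),\qquad \Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top .$$

For any $r>0$, w.h.p. at most $Crp^2$ true edges have a coefficient of modulus below $rp^{-1/2}$. Every other true edge that is missing from $\theta'$ contributes at least $r^2/p$ to a squared error of $o(p)$. So $\theta'$ misses $o(p^2)$ true edges. It has at most $o(p^2)$ more edges than $\theta$, so it also adds only $o(p^2)$. □

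We now return to the full system $\theta$, including its weak coefficients.

**Corollary 2.1.** *In Definition 1.2, suppose that $a+b<1$, $\delta\to0$ and $n/p\to\infty$. Take $R\ge R_0$ and a tolerance $\varepsilon\to0$ with $\delta+\sqrt{p/n}=o(\varepsilon)$. Then w.h.p. the Occam estimator exists and satisfies*
$$\|\hat T-T\|_F+\|\hat\Lambda-\Lambda\|_F+\|\hat\Omega-\Omega\|_F=o(\sqrt p).$$
*The same bound holds for a draw from the posterior under the prior of Definition 1.2.*

*Proof.* W.h.p. $\|\hat\Sigma-\Sigma\|\le C\sqrt{p/n}$ [19, Section 4.7], and $\|\Sigma-\Sigma^\circ\|\le C\delta$ by Lemma 1.1. So $\theta^\circ$ is feasible in Definition 1.3. Hence $\operatorname{dens}(\hat\theta)\le a+b+o(1)$, and the covariance of $\hat\theta$ is within $2\varepsilon$ of $\Sigma^\circ$. Theorem 2.1 shows that $\hat\theta$ is within $o(\sqrt p)$ of $\theta^\circ$, which is within $C\delta\sqrt p$ of $\theta$.

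A posterior draw has the same joint law with the data as $\theta$. It is therefore also close to $\hat\theta$, and hence to $\theta$. □

**Remark 2.1.** (Arbitrary weak edges and units) The conclusion for the Occam estimator uses only the operator norm of the weak part. The weak coefficients may thus be chosen adversarially, subject to that norm being $o(\varepsilon)$. Rescaling the variables by factors bounded above and below preserves graphs and boundedness, with a larger $R$. Theorem 2.1 therefore also holds after standardizing the variables.

## 3 Limits of estimation

**Theorem 3.1.** *In Definition 1.2, suppose that one of the following holds:*

*(i) $a+b>1$; (ii) $\delta$ is bounded away from zero; (iii) $n=O(p)$.*

*Then there is $c>0$ such that every estimator satisfies $\|\hat\Lambda-\Lambda\|_F\ge c\sqrt p$ w.h.p. This remains true if the estimator knows the order and which coefficients are strong. In cases (i) and (ii) it may also know $\Sigma$ exactly.*

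*Proof.* For (i) and (ii), split the order into $A$ and $Z$ as in Section 2.3, and fix $v\in Z$. Let $\xi\in\mathbb R^N$ collect the variables $\xi_{uv},\tilde\xi_{uv}$ with $u\in A$. In case (i), include only those of strong coefficients. For small $\zeta$, w.h.p. $(1+c)p\le N\le2p$ for all $v\in Z$.

Reveal everything except $\xi$ and $\omega_{vv}$ to the estimator. We may assume that the model on $A$ is $R_0$-bounded. For $w\in Z$ put $Y_w=\sum_{u\in A}\lambda_{uw}X_u+E_w$. Since $X_Z=T_{ZZ}Y$ and $T_{ZZ}$ is revealed, the remaining information in $\Sigma$ consists of:

- the $p-1$ covariances of $Y_v$ with $X_A$ and with the other $Y_w$, which are affine functions of $\xi$;
- the variance of $Y_v$, which is $\omega_{vv}$ plus a bounded function of $\xi$.

We have $\operatorname{Cov}(X_A,Y_v)=\Sigma_{AA}\lambda_{Av}+T_{AA}\omega_{Av}$. An estimate of $\lambda_{Av}$ with error at most $\eta<1$ therefore yields an estimate of $\xi$ with error at most $C\eta\sqrt p$.

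Fix the value of the variance and any randomness used by the estimator. The affine functions are constant along a subspace of dimension $N-p$. The set of $\xi$ on which the estimate succeeds meets each translate of this subspace within a ball of radius $C\eta\sqrt p$. Its projection onto the $p$-dimensional complement lies in a ball of radius $\kappa\sqrt N$. So its volume is at most $C^p\eta^{cp}$.

The joint density of $\xi$ and the variance is at most $C^p$, and the variance lies in a bounded interval. The success probability is thus at most $C^p\eta^{cp}$, which is below $e^{-p}$ for a small constant $\eta$. By a union bound, w.h.p. all $z$ rows have error at least $\eta$.

For (iii), w.h.p. $cI\preceq\Sigma\preceq CI$. On this event, the density of the sample is at most $C^{np}$ times its density under a fixed Gaussian law that does not depend on $\theta$. Under that law, $\hat\Lambda$ is independent of the values of the strong coefficients. There are w.h.p. at least $ap^2/4$ strong direct effects. By Lemma 2.1,
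$$\mathbb P\big(\|\hat\Lambda-\Lambda\|_F\le\eta\sqrt p\big)\le C^{np}(C\eta)^{ap^2/4}+o(1).$$
If $n=O(p)$, this tends to zero for a small constant $\eta$. □

Theorem 3.1 also applies along subsequences. Together with Corollary 2.1, this gives a characterization.

**Corollary 3.1.** *For the random system of Definition 1.2 with $a+b\ne1$, the direct effects can be estimated with vanishing relative Frobenius error if and only if $a+b<1$, $\delta\to0$ and $n/p\to\infty$.*

## 4 Conclusions and future work

For large linear systems with independent random coefficients, the average-case question of Cornia and Mooij has a positive answer with a sharp limit. Occam's razor recovers the causal effects below one strong edge per pair of variables, provided that the remaining edges are weak and $n/p\to\infty$. Above that density no method does. The information comes from the way later variables depend on earlier ones, and it is available even when the graph implies no conditional independence.

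The guarantee concerns the aggregate error. It does not certify any single coefficient, so it is compatible with the worst-case example of [4].

The following questions remain open:

- **Computation:** Is there a polynomial-time estimator for all $a+b<1$?
- **Fewest edges:** Our density controls every long prefix. The proof does not cover an estimator that minimizes only the total number of edges.
- **Rates and the boundary:** We have not determined the best error in terms of $\delta$ and $p/n$, or treated the case $a+b=1$.
- **Dependent coefficients:** A hidden variable that affects many observed variables makes the entries of $\Omega$ dependent, which Definition 1.2 excludes.
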